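\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{proposition}{Proposition}[section]

\DeclareMathOperator{\FDR}{FDR}
\DeclareMathOperator{\FDP}{FDP}
\DeclareMathOperator{\Pow}{Pow}
\DeclareMathOperator{\var}{var}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\eps}{\varepsilon}

\title{Minimax Power of False Discovery Rate Control in the Nonparametric White Noise Model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We test the hypotheses $f(x)\le 0$, $x\in[0,1]^d$, in the Gaussian white noise model. The false discovery rate (FDR), measured by volume, must be at most $q$ over a H\"older ball with exponent $\alpha$. With classical pointwise $p$-values, the Benjamini--Hochberg procedure has trivial minimax power for signals of smaller order than $n^{-\alpha/(2\alpha+d)}$. We construct $p$-values that are valid on average, give finite sample FDR control, and improve on this rate by a power of $n$. Consider signals that fill a region of fixed volume, coarse enough to be located, and vary there by at most a factor $K$. Away from the thresholds $n^{-\alpha/(2\alpha+d-d/r)}$, $r=2,4,6,\ldots$, the minimax power over all FDR controlling procedures converges to
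\[
\min\left\{1,\ q\,T_j\!\left(\tfrac{K+1}{K-1}\right)^2\right\},
\]
where $j$ is the number of thresholds that the signal exceeds and $T_j$ is the Chebyshev polynomial. The exponent in the minimax signal strength therefore depends on the fixed level $q$. We also treat shrinking regions and signals that are smoother than assumed and, for $q<1/2$, find the minimax signal strength without restrictions on shape. One adaptive procedure attains these limits when the signal exceeds the relevant thresholds by a power of $n$.
\end{abstract}

\section{Introduction}

Suppose that a function $f$ on $[0,1]^d$ is observed in white noise of level $n^{-1/2}$, and that we want to report a region on which it is positive. There is one hypothesis $H_x:f(x)\le 0$ for each point $x$, and the true nulls form the set $\cH_0=\{f\le 0\}$. Classical $p$-values for these hypotheses satisfy
\begin{align}\label{eq:classical}
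P_f(p_x\le t)\le t\quad\text{for all }t\in[0,1]\text{ and }x\in\cH_0.
\end{align}
If this must hold throughout a H\"older ball with exponent $\alpha$, the argument of \citet{low} shows that the tests cannot see signals of smaller order than $n^{-\alpha/(2\alpha+d)}$, however smooth the true function is.

\citet{armstrong} proposed basing control of the false discovery rate (FDR) on an average significance level condition, whose version for a continuum of hypotheses is
\begin{align}\label{eq:average}
\int_{\cH_0}P_f(p_x\le t)\,dx\le t\quad\text{for all }t\in[0,1].
\end{align}
He showed that several guarantees for the \citet[][BH]{bh} procedure survive this relaxation, and suggested that it might improve power in nonparametric problems. His results concern validity. They leave open whether there is a gain, how large it is, and whether another route to FDR control could do better.

This paper answers these questions in the white noise model. To state the simplest case, suppose that $|f|\le K\tau$, that $f\ge\tau$ on nearly all of an unknown region of fixed volume, and that $f\le0$ elsewhere. Suppose also that the region is coarse enough to be located (Section \ref{sec:setup} gives the conditions). Let $\tau_r=n^{-\alpha/(2\alpha+d-d/r)}$. We show that the minimax power, over all procedures with FDR at most $q$ on the H\"older ball, converges to
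\begin{align}\label{eq:headline}
\min\left\{1,\ q\,T_j\!\left(\frac{K+1}{K-1}\right)^2\right\}
\quad\text{when}\quad\tau_{2j}\ll\tau\ll\tau_{2j+2},
\end{align}
where $T_j$ is the Chebyshev polynomial of degree $j\ge1$. When $\tau\ll\tau_2$, it converges to the trivial value $q$. The limit is attained by BH with $p$-values satisfying (\ref{eq:average}), with a randomized final step if $qT_j^2\le1$.

It follows that the FDR level enters the \emph{exponent} of the signal strength needed for full power. For Lipschitz functions on an interval and $K=2$, the rates are as follows.
\begin{center}
\begin{tabular}{lc}
\hline
 & signal strength\\
\hline
optimal procedure, $1/9\le q<1$ & $n^{-2/5}$\\
optimal procedure, $1/289\le q<1/9$ & $n^{-4/11}$\\
optimal procedure, $1/9801\le q<1/289$ & $n^{-6/17}$\\
BH with classical $p$-values, any $q<1$ & at least $n^{-1/3}$\\
\hline
\end{tabular}
\end{center}
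The gain over classical $p$-values is a power of $n$ for every fixed $q$ and $K$, and it does not require $f$ to be smoother than assumed.

The reason is that FDR control only requires evidence that most points of the reported region are non-null. Below the estimation rate, no single point can be shown to be non-null. The first few moments of $f$ over the region can still be estimated, and these bound the share of the region on which $f\le0$. Each threshold $\tau_{2j}$ makes one more even moment available. We show that no procedure can improve on the resulting moment bound.

We also consider true functions with smoothness $\beta\ge\alpha$ and no restriction on their shape. For regions of fixed volume and $q<1/2$, the minimax signal strength is then the larger of $n^{-\beta/(2\beta+d)}$ and $n^{-2\alpha/(4\alpha+d)}$. Both results extend to regions of vanishing volume.

The $p$-values in (\ref{eq:average}) are now often called compound $p$-values. \citet{bs} bound the FDR of BH when they are independent, and give examples in which they improve power. Other constructions appear in \citet{is}, \citet{ir} and \citet{lbsr}. FDR measured by volume goes back to \citet{pgvw}, and \citet{srcgs} derive optimal rules under a model for the signal process. Minimax theory for FDR control is available for sparse sequences \citep{acc,acr} and for changepoints \citep{dw}. We are not aware of earlier results on minimax power when the FDR must be controlled uniformly over a smoothness class.

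The closest technical precedents concern confidence sets and functionals. Checking a pilot estimate by estimating its squared error is the idea behind adaptive confidence balls \citep{cl06,rv}. Our result for unrestricted shapes is a localized version of this idea. The range $\beta\le2\alpha$ that it produces is familiar from those papers and from the average coverage bands of \citet{clm}. The rate $\tau_2$ is the minimax testing rate \citep{ingster}, and $\tau_r$ is the rate for estimating an $L_r$ norm with $r$ even, found for $d=1$ by \citet{lns}. We take unbiased polynomial estimates and moment matching priors from that paper and \citet{cl11}; see also \citet{jn} on testing positivity. Bounding an average error rate by a worst case over distributions with given moments follows \citet{akp}. What is new here is that such bounds describe the best power of \emph{any} FDR controlling procedure, with the number of moments fixed by the signal strength.

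Section \ref{sec:setup} gives definitions and summarizes the results. Section \ref{sec:finite} constructs the $p$-values and proves finite sample FDR control. Section \ref{sec:asymptotic} states the results on power, which are proved in the Supplementary Material.

\section{Setup and Overview of Results}\label{sec:setup}

We observe
\[
dY(x)=f(x)\,dx+n^{-1/2}dW(x),\qquad x\in[0,1]^d,
\]
where $W$ is Gaussian white noise and $d$ is fixed. We write $|A|$ for Lebesgue measure and $a\vee b$ for the maximum of $a$ and $b$. For positive sequences, $a\ll b$ means $a/b\to0$, and $a\asymp b$ means that $a/b$ is bounded away from zero and infinity. A dyadic number is one of $1,1/2,1/4,\ldots$, and a cube of side $w$ is a cell of the regular grid with dyadic spacing $w$.

For $\gamma>0$, let $k=\lceil\gamma\rceil-1$. The norm $\|f\|_\gamma$ is the largest of the sup norms of the partial derivatives of order at most $k$ and the $(\gamma-k)$-H\"older constants of those of order $k$. Let $\cF_\gamma=\{f:\|f\|_\gamma\le1\}$.

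A procedure is a possibly randomized, jointly measurable rule for choosing a rejection region $\cR\subseteq[0,1]^d$. Its false discovery proportion (FDP) and FDR are
\[
\FDP(\cR,f)=\frac{|\cR\cap\cH_0|}{|\cR|},\qquad\FDR(\cR,f)=E_f\FDP(\cR,f),
\]
with $0/0=0$. Fix $\alpha>0$ and $q\in(0,1)$. We call $\cR$ \emph{valid} if $\FDR(\cR,f)\le q$ for all $f\in\cF_\alpha$. The BH procedure rejects $\{x:p_x\le\hat t\}$, where $\hat t=\max\{t:t\le q|\{x:p_x\le t\}|\}$.

Power is the expected share of $\{f\ge\tau\}$ that is discovered, where $\tau=\tau^{(n)}$ is the signal strength. The minimax power over a class $\cA$ is
\[
\Pow(\cA)=\sup_{\cR\text{ valid}}\ \inf_{f\in\cA}\ E_f\frac{|\cR\cap\{f\ge\tau\}|}{|\{f\ge\tau\}|}.
\]
Rejecting everything with probability $q$ is valid, so $\Pow(\cA)\ge q$.

We use two classes. The first restricts only smoothness and volume. For fixed $\beta\ge\alpha$ and a sequence $v$, let
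\[
\cA_{\rm all}=\{f\in\cF_\alpha\cap\cF_\beta:|\{f\ge\tau\}|\ge v\}.
\]
In all asymptotic statements, we assume that
\begin{align}\label{eq:A}
\tau\to0,\qquad\tau^{d/\beta}\ll v\le1/2.
\end{align}
Thus $v$ is large compared with the volume of the narrowest bump of height $\tau$ in $\cF_\beta$.

The second class describes weak effects that share a sign over a region. Fix $K>1$ and a nonempty set $\cP$ of distributions on $[1,K]$ that is open in the weak topology on such distributions. Given sequences $\eta$ and $\ell$, with $\ell$ dyadic, let $\cA(\cP)$ consist of the $f\in\cA_{\rm all}$ such that
\begin{itemize}
\item $|f|\le K\tau$;
\item some union $S$ of cubes of side $\ell$ satisfies $\{f>0\}\subseteq S$ and $|S\setminus\{f\ge\tau\}|\le\eta|S|$;
\item the distribution $G_f$ of $f(X)/\tau$, for $X$ uniform on $\{f\ge\tau\}$, belongs to $\cP$.
\end{itemize}
The set $S$ is unknown. For this class we also assume that
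\begin{align}\label{eq:B}
\eta\to0,\qquad\ell^d\le v,\qquad\eta\ell\gg\tau^{1/\beta},\qquad n\tau^2\ell^d\ge(\log n)^4.
\end{align}
The third condition leaves room for $f$ to rise from $0$ to $\tau$, and the fourth allows $S$ to be located. All of the conditions hold if $v\le1/2$ is constant, $\eta\asymp\ell\asymp1/\log n$ and $\tau=n^{-a}$ with $0<a<1/2$.

The results involve the thresholds
\[
\tau_r(\gamma)=\left(nv^{1/r}\right)^{-\gamma/(2\gamma+d-d/r)},
\qquad
\tau_{\rm est}(\gamma)=\left(\frac{\log(e/v)}{n}\right)^{\gamma/(2\gamma+d)}
\]
and the critical levels
\begin{align}\label{eq:qj}
q_j(G)=\min_{z_1,\ldots,z_j\in[1,K]}\int\prod_{i=1}^j\left(1-\frac{u}{z_i}\right)^2dG(u),
\qquad q_j(\cP)=\sup_{G\in\cP}q_j(G),
\end{align}
with $q_0=1$. By Lemma \ref{lem:cheb}, $q_j(G)$ is the Christoffel function of $G$ at zero. For example, $q_1(G)$ is the variance of $G$ divided by its second moment. Since $\cP$ is open, it contains distributions with infinite support, so $q_j(\cP)>0$.

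Under these conditions, our findings are as follows.
\begin{itemize}
\item[(i)] Estimated moments of $f$ yield $p$-values satisfying (\ref{eq:average}), for which BH is valid at every $n$ (Section \ref{sec:finite}).
\item[(ii)] BH with classical $p$-values has trivial minimax power if $\tau\ll n^{-\alpha/(2\alpha+d)}$ (Proposition \ref{prop:classical}).
\item[(iii)] For $q<1/2$, the minimax signal strength over $\cA_{\rm all}$ is $\tau_{\rm est}(\beta)\vee\tau_2(\alpha)$ (Theorem \ref{thm:all}).
\item[(iv)] Over $\cA(\cP)$, minimax power tends to $q$ if $\tau\ll\tau_2(\alpha)$. It tends to $\min\{1,q/q_j(\cP)\}$ if $\tau_2(\alpha)\vee\tau_{2j}(\beta)\ll\tau\ll\tau_{2j+2}(\beta)$ (Theorem \ref{thm:steps}).
\item[(v)] A procedure that depends only on $(n,d,\alpha,q)$ attains the limits in (iii) and (iv) when $\tau$ exceeds the relevant thresholds by a power of $n$ (Theorem \ref{thm:adapt}).
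\end{itemize}

\section{Finite Sample Results}\label{sec:finite}

Adding and subtracting independent white noise of level $n^{-1/2}$ splits $Y$ into independent copies $Y^{(1)}$ and $Y^{(2)}$. Each follows the model with $N=n/2$ in place of $n$. The first copy proposes a region $R$, by any method, and the second is used to bound its FDP. If $|R|=0$, we set all $p$-values to one and reject nothing.

\subsection{FDR Control}

Let $R$ be a fixed set with $|R|>0$. A \emph{certificate} for $R$ is a statistic $U=U(Y^{(2)})$ and a known number $\kappa$ such that
\begin{align}\label{eq:cert}
\FDP(R,f)\le E_fU\quad\text{and}\quad\sqrt{\var_fU}\le\kappa(1+E_fU)\qquad\text{for all }f\in\cF_\alpha.
\end{align}
Given finitely many certificates $(U_i,\kappa_i)$, let $\bar U$ be $\min_iU_i$ truncated to $[0,1]$, with $\bar U=1$ for an empty list. Let $\Delta=3\sum_i\kappa_i$, and define
\begin{align}\label{eq:p}
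p_x=\min\{1,|R|(\bar U+\Delta)\}\ \text{ for }x\in R,\qquad p_x=1\ \text{ for }x\notin R.
\end{align}
With these $p$-values, BH rejects $R$ if $\bar U+\Delta\le q$, and otherwise rejects nothing. By \emph{randomized BH} we mean the procedure that also rejects $R$ with probability $(q-\Delta)/\bar U$ when $\Delta\le q<\bar U+\Delta$.

\begin{theorem}\label{thm:finite}
Suppose that $R$ and its list of certificates are chosen using $Y^{(1)}$ only. Then the $p$-values (\ref{eq:p}) satisfy (\ref{eq:average}) for every $f\in\cF_\alpha$, and both BH and randomized BH are valid.
\end{theorem}
\begin{proof}
Condition on $Y^{(1)}$. Let $D=\FDP(R,f)$ and $\mu_i=E_fU_i\ge D$, and let $\bar U_i$ be $U_i$ truncated to $[0,1]$. If $\mu_i\le2$, use $(D-\bar U_i)_+\le|U_i-\mu_i|$. If $\mu_i>2$, use
\[
(D-\bar U_i)_+\le I(U_i<1)\le|U_i-\mu_i|/(\mu_i-1).
\]
In both cases, (\ref{eq:cert}) gives $E_f(D-\bar U_i)_+\le3\kappa_i$. Hence $E_f(D-\bar U)_+\le\Delta$. For any $a\ge\Delta$ and any random $\phi\in[0,1]$ with $\phi\bar U\le a-\Delta$, it follows that
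\[
E_f[\phi D]\le E_f[\phi\bar U]+\Delta\le a.
\]
For validity, take $a=q$ and let $\phi$ be the probability of rejecting $R$ given $Y^{(2)}$. For (\ref{eq:average}) with $t<1$, take $a=t/|R|$ and $\phi=I(\bar U+\Delta\le a)$, and multiply by $|R|$. In either application, $\phi=0$ if $a<\Delta$. The case $t=1$ is trivial.
\end{proof}

The $p$-values on $R$ are perfectly dependent, but the theorem requires no adjustment for dependence.

\subsection{Bounding the FDP of a Fixed Rejection Region}

Let $\Pi_b$ be the $L_2$ projection onto functions that are polynomials of degree at most $\lceil\alpha\rceil-1$ on each cube of side $b$. By rescaling a basis on the unit cube, any orthonormal basis $(e_k)$ of its range satisfies $\sum_ke_k(x)^2\le Cb^{-d}$, and $\Pi_b$ is bounded in sup norm uniformly in $b$. Taylor's theorem then gives
\begin{align}\label{eq:bias}
\|f-\Pi_bf\|_\infty\le C_0b^\alpha\quad\text{for all }f\in\cF_\alpha.
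\end{align}
In this section, $C$ and $C_0$ depend only on $(\alpha,d)$.

The first certificate checks a pilot estimate $g$ of $f$.

\begin{lemma}\label{lem:quad}
Let $C_0b^\alpha\le\delta$, and let $g$ be a fixed square integrable function with $g\ge2\delta$ on $R$. There is a certificate $(U,\kappa_0)$ with
\[
E_fU=\frac{1}{\delta^2|R|}\int_R(\Pi_bf-g)^2,
\qquad
\kappa_0^2=\frac{C}{n\delta^2|R|}+\frac{C}{n^2\delta^4|R|b^d}.
\]
\end{lemma}
\begin{proof}
On $R\cap\cH_0$ we have $g-\Pi_bf\ge\delta$ by (\ref{eq:bias}), so the stated mean bounds the FDP. Let $\hat f=\sum_ke_k\int e_k\,dY^{(2)}=\Pi_bf+N^{-1/2}\sum_kZ_ke_k$, where $Z$ is standard normal, and define
\[
U=\frac{1}{\delta^2|R|}\int_R\Big[(\hat f-g)^2-N^{-1}\sum_ke_k^2\Big].
\]
This has the stated mean. With $\Gamma_{kl}=\int_Re_ke_l$,
\[
\delta^2|R|(U-E_fU)=2N^{-1/2}\sum_kZ_k\int_Re_k(\Pi_bf-g)+N^{-1}(Z'\Gamma Z-\operatorname{tr}\Gamma).
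\]
The two terms are uncorrelated. By Bessel's inequality, the first has variance at most $4\delta^2|R|E_fU/N$. The eigenvalues of $\Gamma$ lie in $[0,1]$, so the second has variance $2\operatorname{tr}(\Gamma^2)/N^2\le2\operatorname{tr}(\Gamma)/N^2\le C|R|b^{-d}/N^2$.
\end{proof}

The second certificate is useful when $f$ is too weak to be estimated. It combines moments of local averages with a check that $f$ is close to those averages.

\begin{lemma}\label{lem:poly}
Let $C_0b^\alpha\le\delta$, and let $R$ be a union of $M$ cubes of side $w\ge b$. Let $\bar f$ be the function obtained by averaging $f$ over each cube of side $w$. Let $Q$ be a polynomial of degree $j\ge1$ with $Q^2\ge1$ on $(-\infty,2]$. There is a certificate with
\begin{align}\label{eq:mean}
E_fU=\frac{1}{|R|}\int_RQ(\bar f/\delta)^2+\frac{1}{\delta^2|R|}\int_R(\Pi_bf-\bar f)^2
\end{align}
and
\[
\kappa=\kappa_0+C_Q\left(\xi+\xi^{1/(2j)}\right)^{1/2},\qquad\xi=\frac{1}{M(Nw^d\delta^2)^{2j}},
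\]
where $C_Q$ depends only on $Q$.
\end{lemma}
\begin{proof}
At a point of $R\cap\cH_0$, either $\bar f\le2\delta$, in which case $Q(\bar f/\delta)^2\ge1$, or $\bar f-\Pi_bf>\delta$. Thus (\ref{eq:mean}) bounds the FDP. Call its two terms $A$ and $B$.

The map $f\mapsto\Pi_bf-\bar f$ is an orthogonal projection onto a subspace of the range of $\Pi_b$. The construction in Lemma \ref{lem:quad}, applied to this projection with $g=0$, gives an unbiased estimate of $B$ with standard deviation at most $\kappa_0(1+B)$.

To estimate $A$, let $u_c$ be the value of $\bar f/\delta$ on cube $c$. We observe independent $\hat u_c=u_c+sZ_c$, where $s^2=1/(Nw^d\delta^2)$. Let $P=Q^2$, and let $\tilde P(y)=EP(y+\mathrm{i}sZ)$ for a standard normal $Z$. In terms of the monic Hermite polynomials,
\[
\tilde P(\hat u_c)=\sum_{k=0}^{2j}\frac{s^kP^{(k)}(u_c)}{k!}\mathrm{He}_k(Z_c).
\]
Hence $\tilde P(\hat u_c)$ has mean $P(u_c)$. With $a_c=1+|u_c|$, its variance is
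\[
\sum_{k=1}^{2j}\frac{s^{2k}P^{(k)}(u_c)^2}{k!}\le C_Q\sum_{k=1}^{2j}s^{2k}a_c^{4j-2k}\le C_Q\left(s^{4j}+s^2a_c^{4j-2}\right),
\]
where $C_Q$ may change from one expression to the next. Since $a_c^{2j}\le C_Q(1+P(u_c))$,
\[
\sum_ca_c^{4j-2}\le\Big(\sum_ca_c^{2j}\Big)^{2-1/j}\le C_QM^{2-1/j}(1+A)^2.
\]
The unbiased estimate $M^{-1}\sum_c\tilde P(\hat u_c)$ of $A$ therefore has variance at most $C_Q(\xi+s^2M^{-1/j})(1+A)^2$, and $s^2M^{-1/j}\le\xi^{1/(2j)}$. Let $U$ be the sum of the two estimates.
\end{proof}

\section{Asymptotic Results}\label{sec:asymptotic}

We now let $n\to\infty$ under (\ref{eq:A}). As a benchmark, we record what the two point argument of \citet{low} implies for classical $p$-values.

\begin{proposition}\label{prop:classical}
Suppose that (\ref{eq:classical}) holds for all $f\in\cF_\alpha$, and that $\tau\ll n^{-\alpha/(2\alpha+d)}$. A procedure that rejects only where $p_x\le q$, such as BH, has power at most $q+o(1)$, uniformly over $f$ with $\|f\|_\alpha\le1/2$, $f\le K\tau$ and $|\{f\ge\tau\}|>0$.
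\end{proposition}

Both of our classes contain such functions for large $n$ (Section \ref{sec:lower}). The next result describes what can be achieved over the larger class.

\begin{theorem}\label{thm:all}
Suppose that (\ref{eq:A}) holds.
\begin{itemize}
\item[(a)] If $\tau\gg\tau_{\rm est}(\beta)\vee\tau_2(\alpha)$, then $\Pow(\cA_{\rm all})\to1$. This is attained by BH with $p$-values of the form (\ref{eq:p}).
\item[(b)] If $\tau\ll\tau_2(\alpha)$, then $\Pow(\cA_{\rm all})\to q$.
\item[(c)] If $\tau\ll\tau_{\rm est}(\beta)$, then $\limsup\Pow(\cA_{\rm all})\le q/(1-\limsup v)$.
\end{itemize}
\end{theorem}

The threshold $\tau_{\rm est}(\beta)$ is the cost of finding the region, and depends on the true smoothness. The threshold $\tau_2(\alpha)$ is the cost of ruling out small pockets of nulls inside it, and depends on the assumed smoothness. For constant $v$ and $q<1/2$, requiring validity on $\cF_\alpha$ rather than $\cF_\beta$ leaves the rate unchanged exactly when $\beta\le2\alpha$.

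Our main result concerns regions that can be found even though $f$ cannot be estimated on them.

\begin{theorem}\label{thm:steps}
Suppose that (\ref{eq:A}) and (\ref{eq:B}) hold.
\begin{itemize}
\item[(a)] If $j\ge1$ and $\tau\gg\tau_{2j}(\beta)\vee\tau_2(\alpha)$, then
\[
\liminf\Pow(\cA(\cP))\ge\min\{1,q/q_j(\cP)\}.
\]
This is attained by randomized BH with $p$-values of the form (\ref{eq:p}), and by BH itself if $q>q_j(\cP)$.
\item[(b)] If $\tau\ll\tau_2(\alpha)$, then $\Pow(\cA(\cP))\to q$.
\item[(c)] If $j\ge0$ and $\tau\ll\tau_{2j+2}(\beta)$, then
\[
\limsup\Pow(\cA(\cP))\le\min\{1,q/q_j(\cP)\}.
\]
\end{itemize}
\end{theorem}

\begin{corollary}\label{cor:rate}
Under (\ref{eq:A}) and (\ref{eq:B}), let $q_j(\cP)\le q<q_{j-1}(\cP)$ and $\tau^*=\tau_{2j}(\beta)\vee\tau_2(\alpha)$. Then $\Pow(\cA(\cP))\to1$ if $\tau\gg\tau^*$, and $\limsup\Pow(\cA(\cP))<1$ if $\tau\ll\tau^*$. If $\cP$ contains all distributions on $[1,K]$, then
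\[
q_j(\cP)=T_j\!\left(\frac{K+1}{K-1}\right)^{-2}.
\]
\end{corollary}

The corollary follows from Lemma \ref{lem:cheb} and the theorem, applied along subsequences on which one of the two thresholds is the larger. Setting $\beta=\alpha$ and holding $v$ fixed gives (\ref{eq:headline}). Taking $\cP$ to be a small neighborhood of one distribution $G$ gives a local version, in which the critical levels are close to $q_j(G)$.

The bound on $f/\tau$ matters. For each $j$, the critical level in the corollary tends to one as $K\to\infty$. Without such a bound, minimax power therefore tends to $q$ whenever $\tau\ll\tau_{2j}(\beta)$ for some $j$, even if the region is easy to locate.

The procedures above are tuned to the class. The last result removes this tuning away from the thresholds.

\begin{theorem}\label{thm:adapt}
There is a valid procedure, depending only on $(n,d,\alpha,q)$, with the following properties for every $\beta\ge\alpha$ and $c>0$.
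\begin{itemize}
\item[(a)] If (\ref{eq:A}) holds and $\tau\ge n^c[\tau_{\rm est}(\beta)\vee\tau_2(\alpha)]$, its minimum power over $\cA_{\rm all}$ tends to one.
\item[(b)] For every $K$, $\cP$ and $j\ge1$, if (\ref{eq:A}) and (\ref{eq:B}) hold and $\tau\ge n^c[\tau_{2j}(\beta)\vee\tau_2(\alpha)]$, its minimum power over $\cA(\cP)$ is at least $\min\{1,q/q_j(\cP)\}-o(1)$.
\end{itemize}
\end{theorem}

These results do not give the limiting power when $\tau$ is of the same order as a threshold. They also rely on Gaussian noise of known level, which is used to estimate the moments without bias.

\newpage
\appendix
\setcounter{equation}{0}
\renewcommand{\theequation}{S\arabic{equation}}
\renewcommand{\thelemma}{S\arabic{lemma}}

\section{Supplementary Material}

We prove the results of Section \ref{sec:asymptotic}, treating attainability first and impossibility second. Constants may depend on any quantity held fixed as $n\to\infty$. All bounds are uniform over the class under discussion, and $n$ is taken to be large.

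\subsection{Preliminaries}

The definition of $\tau_r(\gamma)$ gives
\begin{align}\label{eq:identity}
vn^r\tau^{2r+(r-1)d/\gamma}=\left(\tau/\tau_r(\gamma)\right)^{2r+(r-1)d/\gamma}.
\end{align}
Since $v\ge\tau^{d/\beta}\ge\tau^{d/\alpha}$, the case $r=2$ implies that
\begin{align}\label{eq:energy}
n\tau^2v\ge\left(\tau/\tau_2(\alpha)\right)^2\quad\text{if }\tau\ge\tau_2(\alpha).
\end{align}

We use two facts about H\"older norms. First, if $w\le1$ and the derivatives of $g$ of each order $k\le\lceil\gamma\rceil$ are bounded by $Aw^{-k}$, then
\begin{align}\label{eq:bump}
\|g\|_\gamma\le CAw^{-\gamma}.
\end{align}
This follows by treating distances above and below $w$ separately. Second, if $f\in\cF_\beta$, $|f|\le K\tau$ and $w\le\eps\tau^{1/\beta}$ with $\eps\le1$, the averages over cubes of side $w$ satisfy
\begin{align}\label{eq:osc}
\|f-\bar f\|_\infty\le C\eps^{\min\{\beta,1\}}\tau.
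\end{align}
For $\beta\le1$ this is immediate. For $\beta>1$, take a box of side $\tau^{1/\beta}$ in $[0,1]^d$ containing $x$. On this box, the Taylor polynomial of $f$ at $x$ is within $C\tau$ of $f$, and so is bounded by $C\tau$. Equivalence of norms on polynomials gives $|\nabla f(x)|\le C\tau^{1-1/\beta}$, which implies (\ref{eq:osc}).

The next lemma is classical. The distribution in its proof is the extrapolation design of \citet{hl}.

\begin{lemma}\label{lem:cheb}
The number $q_j(G)$ is the minimum of $\int Q^2dG$ over polynomials of degree at most $j$ with $Q(0)=1$. Its maximum over distributions on $[1,K]$ is $T_j((K+1)/(K-1))^{-2}$.
\end{lemma}
\begin{proof}
Write $Q(u)=\prod_{i=1}^j(1-u/z_i)$, allowing complex or infinite $z_i$. For $u\in[1,K]$, the modulus of a factor does not increase if we replace $z_i$ by $|z_i|$ and then by the nearest point of $[1,K]$. This proves the first claim.

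Let $T(u)=T_j((K+1-2u)/(K-1))$. The choice $Q=T/T(0)$ gives $q_j(G)\le T(0)^{-2}$. For the converse, let $y_0<\cdots<y_j$ be the points of $[1,K]$ at which $T$ alternates between $1$ and $-1$, and let $L_i$ be their Lagrange polynomials. The numbers $L_i(0)$ also alternate in sign, so $\sum_i|L_i(0)|=T(0)$. Let $G$ put mass $|L_i(0)|/T(0)$ at $y_i$. For any admissible $Q$,
\[
1=\sum_iL_i(0)Q(y_i)\le T(0)\Big(\int Q^2dG\Big)^{1/2}.\qedhere
\]
\end{proof}

\subsection{Proof of Proposition \ref{prop:classical}}

Fix $x$, and subtract from $f$ a smooth bump centered at $x$ with height $K\tau$ and width $C\tau^{1/\alpha}$. For $C$ large, (\ref{eq:bump}) shows that the resulting function $f'$ is in $\cF_\alpha$, and $f'(x)\le0$. The total variation distance between $P_f$ and $P_{f'}$ is at most $\sqrt n\|f-f'\|_{L_2}\le C(n\tau^{2+d/\alpha})^{1/2}\to0$. Hence $P_f(p_x\le q)\le q+o(1)$ uniformly in $x$. Integrating over $\{f\ge\tau\}$ gives the result.

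\subsection{Proof of Theorem \ref{thm:all}(a)}\label{sec:upperall}

Let $\tau^*=\tau_{\rm est}(\beta)\vee\tau_2(\alpha)$ and $\eps=(\tau^*/\tau)^{1/2}$, so that $\eps\to0$ and $\eps\tau\gg\tau^*$. Choose dyadic numbers
\[
\delta\in(\tau/8,\tau/4],\qquad w\asymp(\eps\tau)^{1/\beta},\qquad b\asymp(\eps\tau)^{1/\alpha}.
\]
Let $g$ be the projection estimate from $Y^{(1)}$ that uses polynomials of degree at most $\lceil\beta\rceil-1$ on cubes of side $w$. Set $R=\{g\ge2\delta\}$ and use the certificate in Lemma \ref{lem:quad}.

By (\ref{eq:bias}) and its version for $\beta$, both $E_fg$ and $\Pi_bf$ are within $C\eps\tau$ of $f$ in sup norm. The noise $\nu(x)=g(x)-E_fg(x)$ is Gaussian with variance at most $C/(nw^d)$. Since $\eps\tau\gg\tau_{\rm est}(\beta)$, this is at most $(\eps\tau)^2/(4\log(e/v))$, so $P_f(|\nu(x)|>\eps\tau)\le v^2$. By the Cauchy--Schwarz inequality,
\[
\Xi=\int\nu^2I(|\nu|>\eps\tau)\quad\text{satisfies}\quad E_f\Xi\le C\eps^2\tau^2v.
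\]
At a point of $\{f\ge\tau\}\setminus R$ we have $|\nu|\ge\tau/4$. This set therefore has volume at most $16\Xi/\tau^2=O_P(\eps^2v)$. In particular, $|R|\ge v/2$ with probability approaching one. On this event,
\[
E_f[U\mid Y^{(1)}]\le C\eps^2+\frac{C\Xi}{\tau^2v}=O_P(\eps^2).
\]
Also, by (\ref{eq:identity}) and (\ref{eq:energy}),
\[
\kappa_0^2\le\frac{C}{n\tau^2v}+C\eps^{-d/\alpha}\left(\tau_2(\alpha)/\tau\right)^{4+d/\alpha}\le C\eps^4.
\]
Hence $\bar U+\Delta=O_P(\eps^2)$, and BH rejects $R$ with probability approaching one.

\subsection{Proof of Theorem \ref{thm:steps}(a)}\label{sec:uppersteps}

\emph{Step 1: the region.} For each cube $c$ of volume at least $1/n$, compute $(N/|c|)^{1/2}\int_cdY^{(1)}$. Call $c$ significant if this statistic is at least $\log n$. If no cube is significant, set $R=\emptyset$. Otherwise, let $\hat h$ be the smallest side of a significant cube, and let $h$ be the largest dyadic number with $h^d\le\hat h^d\log n$. Let $R$ be the union of the significant cubes of side $h$.

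There are at most $2n$ statistics, each normal with unit variance. With probability approaching one, all are within $(\log n)/2$ of their means. We work on this event.

Since $\tau-f\le(K+1)\tau I(f<\tau)$, a cube on which $f$ averages less than $\tau/2$ has $f<\tau$ on a share at least $1/(2K+2)$ of its volume. For any given side at most $\ell$, such cubes therefore occupy a share at most $(2K+2)\eta$ of $S$. In particular, some cube of that side has average at least $\tau/2$. This and (\ref{eq:B}) give $n\hat h^d\tau^2\le C(\log n)^2$, while $|f|\le K\tau$ gives the reverse bound up to a constant. Thus
\[
nh^d\tau^2\asymp(\log n)^3,\qquad h\le\ell.
\]
No cube of side $h$ outside $S$ is significant, and every cube of side $h$ with average at least $\tau/2$ is significant. Hence
\begin{align}\label{eq:region}
R\subseteq S,\qquad|S\setminus R|\le(2K+2)\eta|S|.
\end{align}

\emph{Step 2: the certificates.} Fix $\zeta\in(0,1/2)$. Choose a finite set of rational points $z\in[1,K]^j$ over which the minimum in (\ref{eq:qj}) is attained to within $\zeta$ for every $G$. This is possible because the integrand is uniformly continuous in $(u,z)$. For each such $z$, let
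\begin{align}\label{eq:Q}
Q_{z,\zeta}(u)=\prod_{i=1}^j\frac{1-\zeta u/z_i}{1-2\zeta/z_i},
\end{align}
which is at least one on $(-\infty,2]$. Let $\rho=[\tau_{2j}(\beta)\vee\tau_2(\alpha)]/\tau\to0$. Let $w$ and $b$ be the largest dyadic numbers with
\[
w\le\min\{\rho^{1/d}\tau^{1/\beta},h\},\qquad b\le\min\{\rho^{1/d}\tau^{1/\alpha},h\},
\]
and take any $\delta$ with $\delta/(\zeta\tau)\to1$. Then $b\le w\le h$ and $C_0b^\alpha\le\delta$, so Lemma \ref{lem:poly} applies to each $Q_{z,\zeta}$.

We have $|R|\ge v/2$ and $nh^d\tau^2\ge1$. Considering the two terms in each minimum and using (\ref{eq:identity}) gives
\[
\kappa_0^2\le C\rho^{-1}\rho^4+\frac{C}{n\tau^2v},\qquad
\xi\le C\rho^{-(2j-1)}\rho^{4j}+\frac{C}{n\tau^2v}.
\]
Both are $O(\rho^2)$ by (\ref{eq:energy}). Each certificate therefore has
\begin{align}\label{eq:kappa}
\kappa=O(\rho^{1/(2j)}).
\end{align}

\emph{Step 3: the means.} By (\ref{eq:osc}), $\|f-\bar f\|_\infty=o(\tau)$. Since $\Pi_bf-\bar f=\Pi_b(f-\bar f)$, the second term of (\ref{eq:mean}) is $o(1)$. In the first term, $f/\delta$ and $\bar f/\delta$ are bounded. By (\ref{eq:region}), $R$ differs from $\{f\ge\tau\}$ by a vanishing share of its volume. The first term is therefore at most
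\[
(1-2\zeta)^{-2j}\int\prod_{i=1}^j(1-u/z_i)^2\,dG_f(u)+o(1).
\]
Minimizing over $z$ and using (\ref{eq:kappa}), we obtain $\Delta\to0$ and
\begin{align}\label{eq:Ubar}
\bar U\le(1-2\zeta)^{-2j}\left(q_j(\cP)+\zeta\right)+o_P(1).
\end{align}
Let $\zeta\to0$ sufficiently slowly with $n$. Randomized BH then rejects $R$ with probability at least $\min\{1,q/q_j(\cP)\}-o(1)$. If $q>q_j(\cP)$, BH rejects $R$ with probability approaching one. The result follows from (\ref{eq:region}).

\subsection{Proofs of Parts (b) and (c) of Theorems \ref{thm:all} and \ref{thm:steps}}\label{sec:lower}

The first lemma converts a bound on posterior null probabilities into a bound on power.

\begin{lemma}\label{lem:bayes}
Let $\cA\subseteq\cA_{\rm all}$ and $\eps,\lambda\in(0,1)$. Let $\pi$ and $\pi'$ be sequences of priors with $\pi(\cA)\to1$ and $\pi'(\cF_\alpha)=1$, such that the total variation distance between the two marginal laws of $Y$ tends to zero. Suppose that
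\[
\left|\{x:\pi'(f(x)\le0\mid Y)<\lambda\}\right|\le\eps^2v
\]
with probability approaching one under $\pi'$. Then $\limsup\Pow(\cA)\le\eps+q/(\lambda(1-\eps))$.
\end{lemma}
\begin{proof}
Let $\cR$ be valid. When $|\cR|\ge\eps v$ and the displayed bound holds, the posterior mean of the FDP under $\pi'$ is at least $\lambda(1-\eps)$. Its unconditional mean is at most $q$. Hence $|\cR|\ge\eps v$ has probability at most $q/(\lambda(1-\eps))+o(1)$ under $\pi'$, and so also under $\pi$. If $|\cR|<\eps v$ and $f\in\cA$, the discovered share is at most $\eps$. Finally, the minimum power over $\cA$ is at most the average power under $\pi$ conditioned on $\cA$.
\end{proof}

The second lemma shows that $2j+1$ moments cannot exclude a null share close to $q_j(G)$. This is why only even moments produce thresholds. The first half of its proof is the Gauss--Radau construction.

\begin{lemma}\label{lem:match}
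Let $G$ be a distribution on $[1,K]$, and let $j\ge0$ with $q_j(G)>0$. For every $\eps>0$, there is a finitely supported distribution $G'$ that has the same first $2j+1$ moments as $G$ and satisfies $G'((-\infty,0))\ge q_j(G)-\eps$.
\end{lemma}
\begin{proof}
Fix $a>0$. Since $q_j(G)>0$, the positive measure $(u+a)\,dG(u)$ has more than $j$ support points. Gaussian quadrature \citep[Section 3.4]{szego} gives distinct nodes $z_1,\ldots,z_j\in[1,K]$ and positive weights $\omega_i$ that integrate polynomials of degree at most $2j-1$ exactly against this measure. (For $j=0$ there are no nodes.) Let $G_0$ put mass $\omega_i/(z_i+a)$ at $z_i$ and mass $\lambda$ at $-a$, where $\lambda$ makes the total mass one. Writing a polynomial as $P(-a)+(u+a)P_1(u)$ shows that $G_0$ and $G$ have the same moments up to order $2j$. In particular,
\[
\lambda=\int\prod_{i=1}^j\left(\frac{z_i-u}{z_i+a}\right)^2dG(u)\ge(1+a)^{-2j}q_j(G)>0.
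\]
Choose $a$ so that $\lambda>q_j(G)-\eps$.

Let $D=\int u^{2j+1}d(G-G_0)$. Let $\sigma_B$ be the measure with mass $|D|B^{-(2j+1)}$ at $B\operatorname{sign}(D)$. As $B\to\infty$, the moments of $G-\sigma_B$ of orders $0,\ldots,2j+1$ converge to those of $G_0$.

The map from the $j+1$ locations and $j+1$ weights of a discrete measure to these $2j+2$ moments has a nonsingular Jacobian at $G_0$. Otherwise, a nonzero polynomial of degree at most $2j+1$ would have $j+1$ double roots. By the inverse function theorem, for large $B$ there is a positive measure $G_B$ with the same moments as $G-\sigma_B$, whose atoms and weights converge to those of $G_0$. Take $G'=G_B+\sigma_B$ with $B$ large.
\end{proof}

\emph{A common construction.} Fix a small $\eps>0$. Let $\psi$ be a smooth function with values in $[0,1]$, supported in the interior of the unit cube, and equal to one on a set of volume at least $1-\eps^2/4$. Let $\psi_c$ be its rescaling to a cube $c$ of side $w$, where $C_1\tau^{1/\gamma}\le w<2C_1\tau^{1/\gamma}$ and $\gamma\in\{\alpha,\beta\}$. We use priors of the form
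\begin{align}\label{eq:prior}
f=f_*+\tau\sum_{c\in\mathcal C}V_c\psi_c,
\end{align}
where $f_*$ is fixed, $\mathcal C$ is a collection of cubes of side $w$, and the $V_c$ are bounded and i.i.d. By (\ref{eq:bump}), we can choose $C_1$ so that $f-f_*$ has norm at most $1/4$ in both $\|\cdot\|_\gamma$ and $\|\cdot\|_\alpha$. The data reduce to independent sufficient statistics
\[
X_c=aV_c+Z_c,\qquad a^2=n\tau^2\|\psi_c\|_{L_2}^2\le Cn\tau^{2+d/\gamma},
\]
with $Z_c$ standard normal.

Suppose that $\mathcal C$ covers volume of order $v$, that $\tau\ll\tau_r(\gamma)$, and that two fixed laws for $V_c$ share their first $r-1$ moments. By (\ref{eq:identity}), $\#\mathcal C\cdot a^{2r}\to0$, and in particular $a\to0$. This has two consequences.

First, the two marginal laws of $Y$ merge in total variation. To see this, subtract the common mean from $V_c$, which only shifts $X_c$. Let $m_k$ and $m_k'$ be the resulting moments, $p$ and $p'$ the densities of $X_c$, and $\varphi$ the standard normal density. Jensen's inequality gives $p\ge e^{-a^2m_2/2}\varphi$. Expanding in Hermite polynomials,
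\[
\int\frac{(p'-p)^2}{p}\le e^{a^2m_2/2}\sum_{k\ge r}\frac{a^{2k}(m_k'-m_k)^2}{k!}\le Ca^{2r}.
\]
The $\chi^2$ divergence between the product laws is thus at most $\exp(C\#\mathcal C\cdot a^{2r})-1\to0$.

Second, the likelihood $\exp(aVX_c-a^2V^2/2)$ tends to one in probability, uniformly over bounded $V$. By Markov's inequality, the cubes for which the posterior of $V_c$ is farther than $\eps$ from its prior in total variation have total volume $o_P(v)$.

\emph{Proof of Theorem \ref{thm:steps}(c).} Let $S$ be a union of cubes of side $\ell$ with $v/(1-\eta)\le|S|\le3v$. Let $f_0$ vanish outside $S$. On each cube of $S$, let it be $\tau$ times a smooth cutoff with values in $[0,1]$ that vanishes near the boundary and equals one on a concentric box of relative volume $1-\eta$. The cutoff can be chosen with derivatives of order $k$ bounded by $C(\eta\ell)^{-k}$. Then $\|f_0\|_\alpha$ and $\|f_0\|_\beta$ tend to zero by (\ref{eq:bump}) and (\ref{eq:B}).

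Use (\ref{eq:prior}) with $f_*=f_0$ and $\gamma=\beta$, and let $\mathcal C$ consist of the cubes of side $w$ on which $f_0=\tau$. Since $w\ll\eta\ell$, they cover all but $o(v)$ of $S$. Fix $G\in\cP$ with $q_j(G)>0$, take $\eps<q_j(G)/2$, and let $G'$ be as in Lemma \ref{lem:match}. Let $1+V_c$ have law $G$ under $\pi$ and law $G'$ under $\pi'$. Where $\psi_c=1$, we have $f=\tau(1+V_c)$.

Under both priors, $\|f\|_\alpha$ and $\|f\|_\beta$ are at most $1/2$. Under $\pi$, we have $0\le f\le K\tau$ and $\{f\ge\tau\}=\{f_0=\tau\}$. Moreover, $G_f$ is within $\eps^2/4+o(1)$ in total variation of the empirical distribution of the $1+V_c$. The latter converges weakly in probability to $G$, since $\#\mathcal C\to\infty$ by (\ref{eq:A}). As $\cP$ is open, $\pi(\cA(\cP))\to1$ when $\eps$ is small.

Apply the common construction with $r=2j+2$. Under $\pi'$, the posterior null probability is one outside $S$. Inside $S$, it is at least $q_j(G)-2\eps$ except on a set of volume at most $3\eps^2v/4+o_P(v)$. Lemma \ref{lem:bayes} applies with $\lambda=q_j(G)-2\eps$. Let $\eps\to0$, and then take the infimum of the resulting bound $q/q_j(G)$ over $G$.

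\emph{Proof of Theorems \ref{thm:steps}(b) and \ref{thm:all}(b).} The proof that $\pi(\cA(\cP))\to1$ did not compare $\tau$ with any threshold. Hence $\cA(\cP)$ always contains a function $f_1$ with $\|f_1\|_\alpha\le1/2$ that vanishes outside the set $S$ above.

Use (\ref{eq:prior}) with $f_*=f_1$ and $\gamma=\alpha$, and let $\mathcal C$ tile $S$. Under $\pi$, let $V_c=0$. Under $\pi'$, let $V_c=-K$ with probability $1-\eps$ and $V_c=K(1-\eps)/\eps$ otherwise. The means agree, so the common construction applies with $r=2$. Since $f\le0$ wherever $\psi_c=1$ and $V_c=-K$, Lemma \ref{lem:bayes} applies with $\lambda=1-2\eps$. Letting $\eps\to0$ proves Theorem \ref{thm:steps}(b).

This argument used only the first three conditions in (\ref{eq:B}). Under (\ref{eq:A}), they can be met by taking $\ell^d\asymp v$ and letting $\eta\to0$ slowly. Since $\cA(\cP)\subseteq\cA_{\rm all}$, Theorem \ref{thm:all}(b) follows.

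\emph{Proof of Theorem \ref{thm:all}(c).} Use (\ref{eq:prior}) with $f_*=0$ and $\gamma=\beta$, and let $\mathcal C$ tile $[0,1]^d$. Let $\pi=\pi'$ make $V_c$ Bernoulli with mean $\omega=v/(1-\eps)^2$. Since $\omega w^{-d}\to\infty$, we have $\pi(\cA_{\rm all})\to1$.

Let $\bar v=\limsup v$ and $t=\bar v/(1-\eps)^2+\eps$, which is below one for small $\eps$. Let $\omega_c$ be the posterior probability that $V_c=1$. Given $V_c=1$, the posterior log odds are
\[
\log\frac{\omega}{1-\omega}+\frac{a^2}{2}+aZ_c,\qquad a^2=o(\log(e/v)).
\]
Along a subsequence with $v\to0$, this tends to $-\infty$ in probability. Along a subsequence on which $v$ has a positive limit, $a\to0$ and $\omega_c-\omega\to0$ in probability. Hence $P(\omega_c>t\mid V_c=1)\to0$, and
\[
P(\omega_c>t)\le t^{-1}E[\omega_cI(\omega_c>t)]=t^{-1}\omega P(\omega_c>t\mid V_c=1)=o(v).
\]
The cubes with $\omega_c>t$ thus have total volume $o_P(v)$. Apply Lemma \ref{lem:bayes} with $\lambda=1-t$, and let $\eps\to0$.

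\subsection{Proof of Theorem \ref{thm:adapt}}

For $n<3$, reject nothing. Otherwise, report the union of the regions rejected by the following procedures.

\emph{First group.} Run the procedure of Section \ref{sec:upperall} for every pilot degree up to $\log n$ and all dyadic $w,b,\delta\in[n^{-3},1]$ with $C_0b^\alpha\le\delta$. There are $J=O((\log n)^4)$ choices. Use level $q/(J\log n)$ for each.

\emph{Second group.} Form $R$ as in Step 1 of Section \ref{sec:uppersteps}, which involves no tuning. Fix an enumeration of the polynomials (\ref{eq:Q}) with $j\ge1$, rational $\zeta\in(0,1/2)$ and rational $z_i\ge1$. Consider the first $\lceil\log n\rceil$ of them, all dyadic $w,b\in[n^{-3},1]$, and all $\delta=e^{-k/\log n}$ with integer $0\le k\le(\log n)^2$. Keep the combinations that satisfy the conditions of Lemma \ref{lem:poly} and have $\kappa\le(\log n)^{-6}$. There are $O((\log n)^5)$ of these, so $\Delta\to0$. Run randomized BH with this list at level $q(1-1/\log n)$.

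The FDP of a union is at most the sum of the FDPs of its members. The levels sum to at most $q$, so the combined procedure is valid by Theorem \ref{thm:finite}.

Under either set of assumptions, $\tau\ge\tau_2(\alpha)\ge n^{-2\alpha/(4\alpha+d)}$. Hence $\tau\ge n^{-1/2}$ and $\tau^{1/\alpha}\ge n^{-2}$, and the tuning values used in the earlier proofs lie in the ranges above.

In case (a), the procedure of Section \ref{sec:upperall} belongs to the first group. It has $\bar U+\Delta=O_P(n^{-c})$, which is below $q/(J\log n)$ with probability approaching one. Its region is therefore rejected with probability approaching one, and power tends to one.

In case (b), fix a rational $\zeta$. The finitely many polynomials used in Section \ref{sec:uppersteps} eventually belong to the list, and the grid contains a $\delta$ with $\delta/(\zeta\tau)\to1$. By (\ref{eq:kappa}), the corresponding certificates have $\kappa=O(n^{-c/(2j)})$, so they are kept. Additional certificates can only lower $\bar U$, so (\ref{eq:Ubar}) holds. Since $\zeta$ is arbitrary and $\Delta\to0$, the result follows from (\ref{eq:region}).

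\end{document}
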